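# Algorithms and Theory for Selective Learning with Bounded Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on a changing data stream is usually fitted to recent data and then deployed for a comparable period. Selective learning with bounded recall formalizes this situation with no assumption on the stream. The learner chooses a window among $n$ data points and commits to one of $m$ models, after seeing only the preceding window of the same length. Qiao and Valiant (2021) placed the optimal excess risk between $\log m/\log n$ and its square root. We determine it up to universal constants for all $m$ and $n$. With $K=\lfloor\log n\rfloor$, it is $(m/K)\log(2K/m^2)$ when $m\le\sqrt K$, and $\min\{1,\sqrt{\log(2m^2/K)/K}\}$ otherwise. As in supervised gradual domain adaptation, our algorithm treats consecutive windows as domains and uses a representation in which their drift is small. We also show that, for large classes, recalling $T$ windows gives the optimal rate $\min\{1,\sqrt{\log m/(T\log n)}\}$, until this meets Qiao and Valiant's guarantee for unrestricted recall.

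## 1 Introduction

Deployed predictors are trained on the past and evaluated on the future, and the two periods rarely share a distribution. A common response is to discard old data. A demand model may be refitted on last month's sales and used for the coming month. Guarantees for this practice normally assume that the distribution moves slowly. Selective learning (Qiao and Valiant, 2019) drops that assumption. The data sequence is arbitrary, and in exchange the learner chooses when to deploy a model and for how long. It is compared with the best model for the chosen window.

Qiao and Valiant (2021) call a learner *bounded-recall* if it chooses its window in advance and consults only the preceding window of equal length. For $m$ models and $n$ data points, they bounded the optimal excess risk of such learners by

$$\Omega\Big(\min\Big\{1,\frac{\log m}{\log n}\Big\}\Big)\qquad\text{and}\qquad O\Big(\sqrt{\frac{\log m}{\log n}}\Big).$$

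The gap decides whether accuracy $\varepsilon$ needs a stream of length $m^{\Theta(1/\varepsilon)}$ or $m^{\Theta(1/\varepsilon^2)}$. To our knowledge it has not been narrowed since.

In this paper we close the gap for every $m$ and $n$. The square root is necessary once $m\ge\log n$. Below $m=\sqrt{\log n}$ a different rate takes over, which is nearly linear in $m$ and is in general matched by neither earlier bound.

Our approach resembles the analysis of supervised gradual domain adaptation by Dong, Zhou, Wang and Zhao (2022). They bound the target risk through the drift between consecutive domains and an online learning term, and they observe that a suitable representation can reduce the drift. They also ask, experimentally, whether one past domain can replace a longer history. We carry this question to selective learning and make two observations.

1. The drift of the raw data gives a suboptimal bound, while the drift of a suitable representation gives the optimal one.
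2. For large classes, a history of $T$ domains is worth a factor of $\sqrt T$.

Based on these observations we give a one-step learner and a temporal learner, and we prove matching lower bounds. The paper is theoretical and reports no experiments.

## 2 Related Work

**Selective prediction and learning.** Drucker (2013) showed that the mean of an arbitrary bounded sequence can be predicted on a self-chosen window with squared error $O(1/\log n)$. Feige, Koren and Tennenholtz (2017) proved a related local repetition lemma. Qiao and Valiant (2019) matched Drucker's bound and introduced selective learning, where they obtained $O(\sqrt{m/\log n})$ by empirical risk minimization (ERM).

Besides the bounded-recall results above, Qiao and Valiant (2021) obtained $O((\log\log m+\log\log n)/\log n)$ with unrestricted recall. Liu and Qiao (2025) studied mean prediction with restricted starting times. We use Drucker's random choice of timescale and Qiao and Valiant's method of telescoping a convex potential across timescales.

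**Gradual domain adaptation.** Kumar, Ma and Liang (2020) analyzed self-training along slowly moving domains. Dong et al. (2022) treated labeled domains. They combined Wasserstein drift with the discrepancy bounds of Kuznetsov and Mohri (2020) and the sequential Rademacher complexity of Rakhlin, Sridharan and Tewari (2015). These analyses of gradual adaptation assume small drift, whereas here it must be derived for an arbitrary sequence.

**Exponential weights.** Our temporal learner uses the Hedge inequality of Freund and Schapire (1997). Its prior is learned from data, in the spirit of localized PAC-Bayesian bounds (Catoni, 2007). Our one-step learner uses a regularizer that interpolates between a quadratic and an entropy, as does that of Ghai, Hazan and Singer (2020).

## 3 Preliminaries

Throughout, $\log$ has base two, $n\ge16$, $m\ge2$ and $K=\lfloor\log n\rfloor$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

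We identify the $t$-th data point with the vector $z_t\in[0,1]^m$ of the losses that the models incur on it. The *domain* of an interval $I$ is its mean loss vector $v_I=|I|^{-1}\sum_{t\in I}z_t$. The *gaps* of a vector $v$ are $g_i(v)=v_i-\min_jv_j$.

**Definition 3.1 (Selective learning with recall $T$).** A sequence $z_1,\dots,z_n$ is fixed in advance, and $T\ge1$ is an integer. Independently of the sequence, the learner draws integers $t\ge0$ and $w\ge1$ with $t+w\le n$. It observes the points $z_u$ with $\max\{0,t-Tw\}<u\le t$ and chooses a model $\hat\imath$, possibly at random. Its excess risk is $g_{\hat\imath}(v_{\{t+1,\dots,t+w\}})$. Let $V_T(n,m)$ be the infimum over learners of the worst-case expected excess risk.

The bounded-recall problem of Qiao and Valiant is the case $T=1$. Our first tool is the standard way to draw two consecutive domains.

**Definition 3.2 (Random pair).** Draw a level $k$ uniformly from $\{0,\dots,K-1\}$, then a uniform dyadic subinterval of $\{1,\dots,2^K\}$ of length $2^{k+1}$. Let $a$ and $b$ be the domains of its first and second halves.

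For a convex function $\Phi$ on $[0,1]^m$, write

$$J_\Phi(a,b)=\tfrac12\Phi(a)+\tfrac12\Phi(b)-\Phi\big(\tfrac{a+b}2\big).$$

Let $A_k$ be the average of $\Phi(v_I)$ over the dyadic intervals of length $2^k$. Then

$$\mathbb E[J_\Phi(a,b)\mid k]=A_k-A_{k+1}\ge0,\qquad \sum_{k=0}^{K-1}(A_k-A_{k+1})\le\sup\Phi-\inf\Phi. \tag{1}$$

Our second tool measures how far a representation moves.

**Definition 3.3 (Drift).** For $c>0$ and $x,y\in[0,1]^m$, let

$$\Delta_c(x,y)=\sum_{i=1}^m\frac{(x_i-y_i)^2}{\max\{x_i,y_i\}+c}.$$

## 4 Theoretical Results

We state our guarantees, discuss their implications, and then sketch the proofs. The first theorem settles the bounded-recall problem.

**Theorem 4.1.** *For all $n\ge16$ and $m\ge2$,*

$$V_1(n,m)\asymp\begin{cases}\dfrac mK\,\log\dfrac{2K}{m^2},& m\le\sqrt K,\\[3mm] \min\Big\{1,\sqrt{\dfrac{\log(2m^2/K)}{K}}\Big\},& m>\sqrt K.\end{cases}$$

The second theorem gives the value of a longer history.

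**Theorem 4.2.** *For all $n\ge16$, $m\ge2$ and $T\ge1$,*

$$V_T(n,m)\lesssim\sqrt{\frac{\log m}{TK}}+\frac{\log(2T)}K. \tag{2}$$

*If $m\ge K^2$ and $T\le T^*:=K\log m/\log^2(K\log m)$, then*

$$V_T(n,m)\asymp\min\Big\{1,\sqrt{\frac{\log m}{TK}}\Big\}.$$

**Remark 4.1.** For $m\ge K$, Theorem 4.1 reads $V_1\asymp\min\{1,\sqrt{\log m/\log n}\}$, so the earlier upper bound is tight. For $m\le K^{1/3}$ it reads $V_1\asymp m\log\log n/\log n$, which improves both earlier bounds.

**Remark 4.2.** The lower bounds also hold for losses in $\{0,1\}$. Replace each loss by an independent Bernoulli variable with that mean. A learner for the rounded data is a randomized learner for the original data. Its expected loss is unchanged, and the expected loss of the best model cannot increase.

**Comparison with unrestricted recall.** With recall $T$, the analysis of Qiao and Valiant's hybrid algorithm gives $O(\sqrt{\log m/T}+\log(2T)/K)$. The first term of (2) is smaller by a factor $\sqrt K$. Their unrestricted guarantee is therefore reached with recall of order $T^*$, which is shorter by a factor $\log n$.

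**Comparison with gradual domain adaptation.** Dong et al. assume that consecutive domains are close in Wasserstein distance. For a random pair this holds on average, whatever the sequence.

**Proposition 4.1.** *Suppose the data lie in the unit ball of a norm on $\mathbb R^d$. The empirical distributions $P,Q$ of the two halves of a random pair satisfy $\mathbb E\,W_1(P,Q)\lesssim\sqrt{d/K}$.*

The case $d=1$ is due to Qiao and Valiant (2019). By Kantorovich–Rubinstein duality, as used by Dong et al., ERM on $P$ has excess risk at most $2LW_1(P,Q)$ on $Q$ for every class of $L$-Lipschitz losses. For loss vectors with the supremum norm, this recovers only the rate $\sqrt{m/K}$. To reach Theorem 4.1 we change the representation.

*Proof Sketch.* Let $\psi_c(x)=x\ln(1+x/c)$. Fix $\lambda>0$ and $\sigma,\tau\in(0,1]$ with $\max\{\sigma,\tau\}=1$. We represent a domain $v$ by its gaps $g(v)$ together with the probability vector

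$$q(v)=\operatorname*{argmin}_{q\ge0,\ \sum_iq_i=1}\ \Big\{\langle q,v\rangle+\lambda\sum_i\psi_\sigma(q_i)\Big\}. \tag{3}$$

We first bound the excess risk on the next domain by the drift of this representation.

**Lemma 4.1.** *Let $\gamma=\lambda(1+\ln(1+1/\sigma))$. For all $a,b\in[0,1]^m$,*

$$\langle q(a),g(b)\rangle\le2\gamma+2\tau\,\Delta_\sigma(q(a),q(b))+8\sigma\,\Delta_\tau(g(a),g(b)).$$

We then show that every sequence drifts slowly in this representation.

**Lemma 4.2.** *For every sequence, a random pair satisfies*

$$\mathbb E\,\Delta_\sigma(q(a),q(b))\le\frac8{\lambda K},\qquad \mathbb E\,\Delta_\tau(g(a),g(b))\le\frac{8m\ln(1+1/\tau)}K.$$

For the lower bounds, we divide the timescales into bands and let a different model, or group of models, lead on each band. A learner that avoids the leader pays a small margin. A learner that follows it risks a burst of loss that left no trace in the recalled data. With few models, the lead rotates among them many times.

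**Lemma 4.3.** *If $\ell\ge4$ is an integer and $K\le4m^2\ell2^\ell$, then $V_1(n,m)\gtrsim2^{-\ell}/m$.*

With many models, each of $G$ groups leads once and hides $D$ bits.

**Lemma 4.4.** *If the integers $G,D$ satisfy $2\le G\le K$, $D\ge1$ and $G2^D\le m$, then $V_T(n,m)\gtrsim\min\{1/G,\ GD/(TK)\}$.*

Optimizing the parameters gives Theorem 4.1. For (2), we run an online learner along the recalled domains and charge its regret to the drift of its prior. Full proofs are in the appendix. $\square$

## 5 Insights for Practice

Lemma 4.1 suggests choosing a distribution over models that is supported on nearly optimal models and that moves slowly between domains.

**A regularized objective.** The objective (3) has both properties. Its penalty behaves like an entropy on weights above $\sigma$ and like a quadratic below $\sigma$. Its slope at zero is finite, so clearly worse models receive weight exactly zero. The solution is $q_i=(\psi_\sigma')^{-1}\big((\nu-v_i)_+/\lambda\big)$, where the scalar $\nu$ makes the weights sum to one.

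**One-step variant.** Draw a random pair, observe the first half, and deploy a model drawn from $q(a)$ on the second half. This learner has recall one.

**Temporal variant.** Let $B=2^h$ be the largest power of two with $2B-1\le T$, and suppose $h\le K/2$. Put $K'=K-h$ and $\beta=\sqrt{BK'\ln m}$.

1. Draw a pair as in Definition 3.2, but with the level uniform on $\{h,\dots,K-1\}$.
2. Cut its second half into $B$ equal windows, with domains $v^1,\dots,v^B$.
3. Draw $j$ uniformly from $\{1,\dots,B\}$, and deploy on the $j$-th window a model drawn from
$$q^j_i\ \propto\ \exp\Big(-\beta a_i-\sum_{j'<j}v^{j'}_i\Big).$$

The first half acts as a source domain, and the learner adapts from it through the intermediate domains. It looks back at most $2B-1\le T$ window lengths.

## 6 Conclusion

We determined the minimax excess risk of selective learning with bounded recall for all class sizes and sequence lengths. The upper bound transfers risk between consecutive domains in a representation whose drift is always small on average. For large classes we also determined how the risk decreases with the number of recalled domains, up to $T^*$. We have not determined the sharp dependence on $T$ for small classes.

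## References

- O. Catoni. *PAC-Bayesian Supervised Classification.* IMS Lecture Notes, 2007.
- J. Dong, S. Zhou, B. Wang and H. Zhao. Algorithms and theory for supervised gradual domain adaptation. arXiv:2204.11644, 2022.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.
- U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM Journal on Computing*, 2017.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.
- A. Kumar, T. Ma and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.
- V. Kuznetsov and M. Mohri. Discrepancy-based theory and algorithms for forecasting non-stationary time series. *Annals of Mathematics and Artificial Intelligence*, 2020.
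- L. Liu and M. Qiao. Online prediction with limited selectivity. arXiv:2508.09592, 2025.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 1975.
- M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019. arXiv:1902.04256.
- M. Qiao and G. Valiant. Exponential weights algorithms for selective learning. *COLT*, 2021. arXiv:2106.15662.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

## Appendix A. Proof of Lemma 4.1

For $x\ge0$,

$$\psi_c'(x)=\ln(1+x/c)+\frac{x}{x+c}\ge0,\qquad\psi_c''(x)\ge\frac1{x+c}. \tag{4}$$

Suppose $q_i(v)>0$. Optimality in (3) gives $v_i+\lambda\psi_\sigma'(q_i(v))\le v_j+\lambda\psi_\sigma'(q_j(v))$ for every $j$. Hence

$$q_i(v)>0\quad\Longrightarrow\quad g_i(v)\le\lambda\psi_\sigma'(1)\le\gamma. \tag{5}$$

We also need, for $x,y\in[0,1]$,

$$xy\le\frac{2\tau x^2}{x+\sigma}+\frac{2\sigma y^2}{y+\tau}. \tag{6}$$

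If $x\le\sigma$ and $y\le\tau$, the right side is at least $\tau x^2/\sigma+\sigma y^2/\tau\ge2xy$. If $x>\sigma$, then $\sigma<1$, so $\tau=1$ and the first term is at least $x$. The case $y>\tau$ is symmetric.

The indices with $g_i(b)\le2\gamma$ contribute at most $2\gamma$ in total to $\langle q(a),g(b)\rangle$. Consider any other index with $x=q_i(a)>0$, and put $y=g_i(b)>2\gamma$. By (5), $q_i(b)=0$ and $g_i(a)\le y/2$. Thus the $i$-th term of $\Delta_\sigma(q(a),q(b))$ equals $x^2/(x+\sigma)$, and the $i$-th term of $\Delta_\tau(g(a),g(b))$ is at least $y^2/(4(y+\tau))$. Summing (6) over these indices proves the lemma. $\square$

## Appendix B. Proof of Lemma 4.2

**Drift of $q$.** Let $H_v(q)$ be the objective in (3), and let $\Phi(v)=-\min_qH_v(q)$. This function is convex and $1$-Lipschitz in the supremum norm, so it varies by at most $1$ on the cube.

Put $q^*=q(\frac{a+b}2)$. Since $H_{(a+b)/2}=(H_a+H_b)/2$,

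$$2J_\Phi(a,b)=\big[H_a(q^*)-H_a(q(a))\big]+\big[H_b(q^*)-H_b(q(b))\big].$$

Let $\delta(u,x)=\psi_\sigma(u)-\psi_\sigma(x)-\psi_\sigma'(x)(u-x)$. First-order optimality of $q(a)$ and $q(b)$ gives

$$2J_\Phi(a,b)\ge\lambda\sum_i\big[\delta(q^*_i,q_i(a))+\delta(q^*_i,q_i(b))\big].$$

The function $u\mapsto\delta(u,x)+\delta(u,y)$ attains its minimum between $x$ and $y$. On that segment, (4) shows that it is at least

$$\frac{(u-x)^2+(u-y)^2}{2(\max\{x,y\}+\sigma)}\ge\frac{(x-y)^2}{4(\max\{x,y\}+\sigma)}.$$

Therefore $J_\Phi(a,b)\ge\frac\lambda8\Delta_\sigma(q(a),q(b))$, and (1) gives the first claim.

**Drift of $g$.** Let $\Phi(v)=\sum_i\psi_\tau(g_i(v))$. Each $g_i$ is convex and nonnegative, and $\psi_\tau$ is convex and increasing on $[0,\infty)$. So $\Phi$ is convex, with values in $[0,m\ln(1+1/\tau)]$, and

$$J_\Phi(a,b)\ge\sum_i\Big[\frac{\psi_\tau(g_i(a))+\psi_\tau(g_i(b))}2-\psi_\tau\Big(\frac{g_i(a)+g_i(b)}2\Big)\Big]\ge\frac18\Delta_\tau(g(a),g(b)).$$

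The last step uses (4). Now (1) gives the second claim. $\square$

## Appendix C. Proofs of Lemmas 4.3 and 4.4

### C.1 Common setup

We construct random *rewards* $R_i:\mathbb R\to[0,1]$ and set $z_t(i)=1-\int_{t-1}^tR_i(u)\,du$. It suffices to bound from below the expected excess risk of every deterministic learner on this random sequence.

Fix such a learner, with its $t$ and $w$, and put $W=[t,t+w)$ and $W^-=[t-Tw,t)$. Its choice depends only on the rewards on $W^-$. Its excess risk is the best average reward on $W$ minus that of its choice. This is nonnegative, so we may discard any event.

A *train* of width $\omega$ and period $\Pi\ge\omega$ is the set $\xi+\bigcup_{j\in\mathbb Z}[j\Pi,j\Pi+\omega)$, with $\xi$ uniform on $[0,\Pi)$. We call its intervals *pulses*. We use three elementary facts.

- **(F1)** A train meets a given interval of length $L$ with probability at most $(L+\omega)/\Pi$.
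- **(F2)** If $\omega\le w/2$ and $\Pi\ge(T+1)w$, then some pulse lies inside $W$ with probability $(w-\omega)/\Pi\ge w/(2\Pi)$. In that case no other pulse meets $W^-\cup W$.
- **(F3)** The average over $W$ of a $[0,1]$-valued function of period $\Lambda$ is within $\Lambda/w$ of its mean over a period.

Each construction has $N$ bands of $M$ exponents, where $4$ divides $M$ and $K\le(N-1)M$. Draw $U$ uniformly from $\{0,\dots,M-1\}$. For $0\le s<N$, band $s$ is

$$\{sM-U,\dots,(s+1)M-U-1\}.$$

Negative exponents are allowed. Given $U$, all exponents, phases and bits below are drawn independently.

Let $k=\lfloor\log w\rfloor$ and write $k+U=sM+r$ with $0\le r<M$. From now on $s$ denotes this band. Then $0\le s<N$ and $r$ is uniform. At the cost of a factor $1/4$, we condition on a value of $U$ with

$$M/4\le r<M/2. \tag{7}$$

### C.2 Proof of Lemma 4.3

Here $T=1$. Put

$$p=2^{-\ell},\qquad\rho=(1-p)^{1/m},\qquad M=8m\ell,\qquad N=m/p.$$

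Then $K\le NM/2\le(N-1)M$ and $p/m\le1-\rho\le p$.

For $0\le j<N$, draw $e_j$ uniformly from $\{jM-U,\dots,(j+1)M-U-\ell\}$. Let $I_j$ be a train of width $2^{e_j}$ and period $2^{e_j+\ell}$. Index the models by $i\in\{0,\dots,m-1\}$ and set

$$R_i(u)=\rho^i\prod_{j\equiv i\ (\mathrm{mod}\ m)}\mathbf 1\{u\notin I_j\}.$$

Call $s\bmod m$ the *leader* and $(s+1)\bmod m$ the *runner-up*.

**Earlier trains.** Let $\widetilde R_i\ge R_i$ be obtained by keeping only the factors with $j<s$. It has period $\Lambda=2^{sM-U}$. By (7),

$$\Lambda/w\le2^{-r}\le p^{2m}\le\theta:=\frac p{100m}.$$

The period of each train divides the width of every later train. So each factor multiplies the mean by exactly $1-p=\rho^m$. It follows that $\widetilde R_i$ has mean $\rho^{s+d}$ when $i\equiv s+d\pmod m$ and $0\le d<m$.

The leader therefore has mean $\mu:=\rho^s\ge(1-p)^{1/p}\ge1/4$. The runner-up has mean $\mu\rho$, and every other model has mean at most $\mu\rho$. By (F3), the averages of the $\widetilde R_i$ over $W$ are within $\theta$ of these means.

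**Later trains.** A train with $j>s$ has width at least $w$, so by (F1) it meets $W$ with probability at most $2p$. Each model has $1/p$ trains. Hence, with probability at least $(1-2p)^{2/p}\ge1/256$, no later train of the leader or the runner-up meets $W$.

Fix all trains other than $I_s$ so that this holds. Let $i^\circ$ be the model that the learner would choose if $I_s$ were deleted. It does not depend on $I_s$, and it is the actual choice whenever $I_s$ misses $W^-$.

**Case 1: $i^\circ$ is not the leader.** By (7), $e_s\ge k+1$ with probability at least $(M-\ell-r)/M\ge1/4$. Given this, (F1) shows that $I_s$ misses $W^-\cup W$ with probability at least $1-3p\ge1/2$. Comparing with the leader, the excess risk is then at least

$$\mu(1-\rho)-2\theta\ge\frac p{5m}.$$

Its expectation is thus at least $p/(40m)$.

**Case 2: $i^\circ$ is the leader.** Consider $e\in\{k+2-\ell,\dots,k-1\}$. There are $\ell-2\ge\ell/2$ such values, and by (7), $e_s$ takes each with probability at least $1/M$. The width $\omega=2^e$ satisfies $2pw\le\omega\le w/2$.

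By (F2), with probability at least $pw/(2\omega)$, one pulse lies inside $W$ and $I_s$ misses $W^-$. Since $\Lambda$ divides $\omega$, this pulse lowers the leader's average reward by exactly $\mu\omega/w$. Comparing with the runner-up, the excess risk is then at least

$$\mu\Big(\frac\omega w-(1-\rho)\Big)-2\theta\ \ge\ \frac\omega{8w}-\frac p{100}\ \ge\ \frac\omega{10w}.$$

Summing over $e$, its expectation is at least $\frac\ell{2M}\cdot\frac p{20}=\frac p{320m}$.

In both cases the conditional expectation is at least $p/(320m)$. Hence $V_1(n,m)\ge\frac14\cdot\frac1{256}\cdot\frac p{320m}$. $\square$

### C.3 Proof of Lemma 4.4

Put $N=G$ and $M=16\lceil K/G\rceil$. Then $K\le(N-1)M$ and $16\le M\le32K/G$.

The models are the pairs $(j,x)$, with group $j\in\{0,\dots,G-1\}$ and $x\in\{0,1\}^D$. Any remaining models have reward zero. For each group $j$, draw:

- a train $C_j$ of width $2^{(j+1)M-U}$ and period twice that width;
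- for each $d\le D$, a uniform exponent $e_{j,d}$ in band $j$, and a train $I_{j,d}$ of width $2^{e_{j,d}}$ and period $8T\cdot2^{e_{j,d}}$;
- a uniform string $y_j\in\{0,1\}^D$.

Set

$$R_{(j,x)}(u)=\Big(1-\frac j{4G}\Big)\,\mathbf 1\{u\notin C_j\}\prod_{d:\ x_d\ne y_{j,d}}\mathbf 1\{u\notin I_{j,d}\}.$$

By (7), the width of $C_s$ is at least $2w$. So (F1) shows that $C_s$ misses $W$ with probability at least $1/4$. Condition on this event. The model $(s,y_s)$ then has reward $1-s/(4G)\ge3/4+1/(4G)$ throughout $W$.

**Choices outside group $s$.** A group $j>s$ has reward at most $1-(s+1)/(4G)$. For $j<s$, the period of $C_j$ is at most $2^{k-r+1}\le w/8$, so (F3) bounds the average reward by $5/8$. Every choice outside group $s$ therefore has excess risk at least $1/(4G)$.

**Choices inside group $s$.** Call $d$ *silent* if $I_{s,d}$ misses $W^-$, and let $S$ be the set of silent indices. By (7), $e_{s,d}\ge k+1$ with probability at least $1/2$. Given this, (F1) makes $d$ silent with probability at least $3/4$. Hence $\mathbb E|S|\ge3D/8$.

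Call $d$ a *surprise* if $e_{s,d}=k-1$ and a pulse of $I_{s,d}$ lies inside $W$. The width $\omega=2^{k-1}$ satisfies $w/4<\omega\le w/2$, and the period satisfies $8T\omega\ge(T+1)w$. By (F2), $d$ is a surprise with probability at least $1/(8TM)$, and every surprise is silent.

Now condition on the following data, which together determine the learner's choice: all the trains $C_j$, all variables of the other groups, the set $S$, and the pairs $(I_{s,d},y_{s,d})$ for $d\notin S$. For $d\in S$, the trains and bits remain independent and the bits remain uniform. Each such $d$ is still a surprise with probability at least $1/(8TM)$.

Suppose the choice is $(s,x)$. If some surprise $d$ has $x_d\ne y_{s,d}$, then the chosen reward vanishes on a quarter of $W$, and the excess risk is at least $1/8$. This happens with conditional probability at least

$$1-\Big(1-\frac1{16TM}\Big)^{|S|}\ge\frac12\min\Big\{1,\frac{|S|}{16TM}\Big\}.$$

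Whichever model is chosen, the conditional expected excess risk is therefore at least

$$\frac{|S|}{256D}\min\Big\{\frac1G,\frac D{TM}\Big\}.$$

Taking expectations and using $M\le32K/G$ proves the lemma. $\square$

## Appendix D. Proof of Theorem 4.1

**Upper bound.** By Lemmas 4.1 and 4.2, the one-step learner has expected excess risk at most

$$2\lambda\big(1+\ln(1+1/\sigma)\big)+\frac{16\tau}{\lambda K}+\frac{64\,\sigma m\ln(1+1/\tau)}K.$$

If $m\le\sqrt K$, take $\sigma=1$, $\tau=m^2/K$ and $\lambda=m/K$. The bound is at most $\frac mK\big(20+64\ln(1+K/m^2)\big)$.

If $m>\sqrt K$, take $\tau=1$, $\sigma=\sqrt K/m$ and $\lambda=1/\sqrt{K\Gamma}$, where $\Gamma=1+\ln(1+m/\sqrt K)$. The bound is at most $82\sqrt{\Gamma/K}$. Finally, $\Gamma\lesssim\log(2m^2/K)$, and excess risk never exceeds $1$.

**Lower bound for $m<2\sqrt K$.** Put $x=K/m^2$. Apply Lemma 4.3 with the least integer $\ell\ge4$ such that $x\le4\ell2^\ell$.

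If $\ell=4$, then $V_1\gtrsim1/m$. This suffices, because the claimed rate is $O(1/m)$ whenever $m<2\sqrt K$.

If $\ell>4$, minimality gives $\ell2^\ell\le x\le4^\ell$. In particular $m\le\sqrt K$, and

$$V_1\gtrsim\frac{2^{-\ell}}m\ge\frac\ell{mx}\ge\frac{\log(2x)}{3mx}=\frac m{3K}\log\frac{2K}{m^2}.$$

**Lower bound for $m\ge2\sqrt K$.** Take $D=\lfloor\log(m/\sqrt K)\rfloor\ge1$ and $G=\max\{2,\lfloor\sqrt{K/D}\rfloor\}$. Since $K\ge4$, we have $G\le\sqrt K$ and $G2^D\le m$. Lemma 4.4 gives $V_1\gtrsim\min\{1,\sqrt{D/K}\}$. The claim follows from $\log(2m^2/K)\le5D$. $\square$

## Appendix E. Proof of Theorem 4.2

**Upper bound.** We use the temporal learner of Section 5. Note that $B>T/4$ and $h+1\le\log(2T)$. If $h>K/2$, then (2) is trivial. So assume $h\le K/2$, which gives $K'\ge K/2$.

Let $\pi(v)$ be the probability vector proportional to $(e^{-\beta v_i})_i$, and let $c=(a+b)/2$. Then $q^1=\pi(a)$ and $q^{j+1}_i\propto q^j_ie^{-g_i(v^j)}$. Using $e^{-x}\le1-x/2$ on $[0,1]$, telescoping, and Jensen's inequality,

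$$\begin{aligned}\frac12\sum_{j=1}^B\langle q^j,g(v^j)\rangle&\le-\ln\sum_i\pi_i(a)\,e^{-\sum_jg_i(v^j)}\\&\le\sum_{j=1}^B\langle\pi(c),g(v^j)\rangle+\mathrm{KL}\big(\pi(c)\,\|\,\pi(a)\big).\end{aligned} \tag{8}$$

To bound the first term, cut the first half into $B$ windows as well. Let $\bar\mu$ be the average of $\min_iv_i$ over the domains $v$ of all $2B$ windows. Gaps are nonnegative, and $\langle\pi(c),c\rangle\le\min_ic_i+(\ln m)/\beta$. Therefore

$$\sum_{j=1}^B\langle\pi(c),g(v^j)\rangle\le2B\big(\langle\pi(c),c\rangle-\bar\mu\big)\le2B\Big(\frac{\ln m}\beta+\min_ic_i-\bar\mu\Big).$$

Apply (1) with $\Phi(v)=-\min_iv_i$. At level $k$, the mean of $\min_ic_i-\bar\mu$ is $A_{k-h}-A_{k+1}$. Each increment in (1) occurs in at most $h+1$ of these differences. Hence $\mathbb E[\min_ic_i-\bar\mu]\le(h+1)/K'$.

To bound the second term, let $\Phi(v)=\beta^{-1}\ln\sum_ie^{-\beta v_i}$. This function is convex and varies by at most $1$ on the cube. Direct calculation gives

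$$\mathrm{KL}\big(\pi(c)\,\|\,\pi(a)\big)=\beta\big(\langle\pi(c),a-c\rangle+\Phi(a)-\Phi(c)\big).$$

Adding the same identity for $b$, whose left side is nonnegative, gives $\mathrm{KL}(\pi(c)\,\|\,\pi(a))\le2\beta J_\Phi(a,b)$. By (1), its expectation is at most $2\beta/K'$.

Multiplying (8) by $2/B$, the expected excess risk is at most

$$\frac{4\ln m}\beta+\frac{4(h+1)}{K'}+\frac{4\beta}{BK'}=8\sqrt{\frac{\ln m}{BK'}}+\frac{4(h+1)}{K'}.$$

This proves (2).

**Tightness.** Let $m\ge K^2$ and $T\le T^*$. Then $K\log m\ge16$, so $T\le(K\log m)/16$, and

$$\frac{\log(2T)}K\le\frac{\log(K\log m)}K\le\sqrt{\frac{\log m}{TK}}.$$

Thus the first term of (2) dominates.

For the lower bound, take $D=\lfloor\log(m/K)\rfloor\ge\frac14\log m$ and $G=\max\{2,\lfloor\sqrt{TK/D}\rfloor\}$. Since $T\le KD$, we have $G\le K$ and $G2^D\le m$. Lemma 4.4 gives $V_T\gtrsim\min\{1,\sqrt{D/(TK)}\}$. $\square$

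## Appendix F. Proof of Proposition 4.1

The argument is an instance of the duality between martingale type and cotype (Pisier, 1975). Descend the dyadic tree using uniform signs $\epsilon_1,\dots,\epsilon_K$, and let $Z$ be the data point reached. Let $P_k^+$ and $P_k^-$ be the empirical distributions of the two halves between which $\epsilon_k$ chooses.

By Kantorovich–Rubinstein duality, there is a $1$-Lipschitz function $f_k$, determined by $\epsilon_1,\dots,\epsilon_{k-1}$, with $\int f_k\,d(P_k^+-P_k^-)=W_1(P_k^+,P_k^-)$. Given $\epsilon_1,\dots,\epsilon_k$, the point $Z$ has law $P_k^{\epsilon_k}$. Therefore

$$\mathbb E\,W_1(P,Q)=\frac2K\,\mathbb E\sum_{k=1}^K\epsilon_kf_k(Z)\le\frac2K\,\mathbb E\sup_{\|z\|\le1}\sum_{k=1}^K\epsilon_kf_k(z).$$

The right side is a sequential Rademacher average with the roles of points and functions exchanged. By the Azuma–Hoeffding inequality, the centered process inside the supremum has sub-Gaussian increments with variance proxy $K\|z-z'\|^2$. The unit ball has a $u$-net of size at most $(3/u)^d$ for $u\le1$. Dudley's entropy integral then bounds the expected supremum by a constant times

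$$\sqrt K\int_0^1\sqrt{d\ln(3/u)}\,du\lesssim\sqrt{dK}.\qquad\square$$
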